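# On the minimax rate for the population least-squares criterion in the monotone single index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the monotone single index model, the quality of an index is measured by the population least-squares criterion, profiled over the ridge function. We determine how small this criterion can be made from $n$ observations, with no assumption on the distribution of the covariates and no smoothness of the bounded ridge function. In fixed dimension, and up to logarithmic factors, the minimax rate is $n^{-5/6}$, whereas the least-squares estimator can be as slow as $n^{-2/3}$. When the index is restricted to a set that may miss the true one, the optimal remainder in a constant-factor oracle inequality is $n^{-7/9}$. Both rates are instances of one formula, valid at every level of misspecification and sparsity. For sparse indices in high dimension, the upper and lower bounds agree up to constants.

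**AMS subject classification:** 62G05, 62G08, 62C20

**Key words and phrases:** Minimax rate; Misspecification; Monotonicity constraint; Single index model; Sparsity

## 1 Introduction

A single index model summarizes a covariate vector $X\in\mathbb R^d$ by one linear score. In its monotone version, the response satisfies
$$\mathbb E(Y|X)=\Psi_0(\alpha_0^TX),\tag{1}$$
where $\alpha_0$ is an unknown unit vector and $\Psi_0$ is an unknown element of the set $\mathcal M$ of nondecreasing functions. The loss incurred by using another score $\alpha^TX$ is
$$\widehat{\mathbb M}(\alpha)=\inf_{\Psi\in\mathcal M}\mathbb E\big[(\Psi_0(\alpha_0^TX)-\Psi(\alpha^TX))^2\big].\tag{2}$$
Unlike the Euclidean distance to $\alpha_0$, this loss does not depend on the units of the covariates, and it remains meaningful when $\alpha_0$ is not identifiable.

Balabdaoui, Durot and Fragneau (2021) studied the minimization of (2) over a set $\mathcal S$ of indices. They proved that minimizers exist and that $\widehat{\mathbb M}$ is monotone along the arcs joining $-\alpha_0$ to $\alpha_0$. Their main motivation was a set $\mathcal S$ of sparse vectors that may or may not contain $\alpha_0$, in a dimension that may grow with the sample size. They left the behavior of estimators in this setting open. We address the quantitative form of their question: how small can $\widehat{\mathbb M}(\hat\alpha)$ be made by an estimator $\hat\alpha\in\mathcal S$ based on $n$ observations?

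Earlier results are of two kinds. Those of the first kind control the whole regression function. The least-squares estimator (LSE) has squared error of order $n^{-2/3}$ (Balabdaoui et al., 2019a), and Dai et al. (2021) obtain this order, up to factors $s\log^2(nd)$, for $s$-sparse indices and Lipschitz ridge functions. Such bounds carry over to (2), but they cannot improve on $n^{-2/3}$, which is the cost of estimating $\Psi_0$. Results of the second kind give the Euclidean rate $n^{-1/2}$ for the index, under smoothness conditions (Balabdaoui et al., 2019b) or for Gaussian covariates (Plan et al., 2017). They give no fast bound on (2) that is uniform in $\Psi_0$. Indeed, if $\Psi_0$ has a jump, an error of order $n^{-1/2}$ in the index costs order $n^{-1/2}$ in the criterion.

We obtain the minimax rate as a function of the approximation error $\eta^2=\inf_{\mathcal S}\widehat{\mathbb M}$. In fixed dimension and up to logarithmic factors, it is as follows.

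| Approximation error | Minimax order of $\mathbb E\,\widehat{\mathbb M}(\hat\alpha)$ |
|---|---|
| $0\le\eta^2\le n^{-1}$ | $n^{-5/6}$ |
| $n^{-1}\le\eta^2\le n^{-7/9}$ | $\eta^{1/2}n^{-7/12}$ |
| $\eta^2\ge n^{-7/9}$ | $\eta^2$ |

Thus the index can be learned at a faster rate than the ridge function, uniformly over all designs, but not at the parametric rate. One estimator attains all three rates without knowing $\eta$.

The closest phenomenon we know of occurs in crowd-sourcing. Pilliat et al. (2023), building on Liu and Moitra (2020), showed that ordering the rows of a bi-isotonic matrix can be easier than estimating it. For rows of length $n$, their risk involves $n^{1/6}$ in place of $n^{1/3}$, the same square root as in $n^{-5/6}=n^{1/6}/n$. They also locate regions of large variation before making comparisons. In their model, the columns have a known order and the rows dominate one another entrywise. Here the candidate orderings are arbitrary, and comparisons with a known sign have to be constructed.

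Section 2 contains the results and the estimator, and Section 3 discusses them. The proofs are in Section 4. Appendix A deals with the LSE and shows that it does not attain the minimax rate.

## 2 Main results

### 2.1 The minimization problem

We observe independent copies of $(X,Y)$. Let $\mathcal M^1$ be the set of nondecreasing functions with values in $[-1,1]$. We work under the following assumption.

**(A)** $Y=m(X)+\xi$, where $m(x)=\Psi_0(\alpha_0^Tx)$ with $\Psi_0\in\mathcal M^1$, and $\mathbb E[e^{\lambda\xi}|X]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

The distribution of $X$ is arbitrary and unknown. Assumption (A) covers binary responses, and other known bounds reduce to it by rescaling. By truncation, the infimum in (2) can be restricted to $\mathcal M^1$. Also, $\widehat{\mathbb M}\le1$.

Let $\mathbb S_s$ be the set of unit vectors in $\mathbb R^d$ with at most $s$ nonzero coordinates, so that $\mathbb S_d$ is the whole sphere. We write $\|\cdot\|$ for the Euclidean norm, $w_\pm$ for the coordinatewise positive and negative parts of $w$, and $\lesssim$ for inequalities up to an absolute constant. Expectations of non-measurable quantities are outer expectations. Put
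$$H=s\log\frac{4edn^2}{s},\qquad \varepsilon=\sqrt{\frac Hn},\qquad \varepsilon_0=\sqrt{\frac{s\log(ed/s)}n},\qquad\delta=n^{-1/3},$$
and
$$\phi(x,\eta)=(x+\eta)^2+\delta\sqrt{x(x+\eta)}.$$

**Theorem 2.1.** *Let $2\le s\le d/2$, $\varepsilon_0\le1$ and $\eta\in[0,1]$, and let $n$ exceed an absolute constant. Let $\mathcal P_\eta$ be the set of distributions satisfying (A) with $\alpha_0\in\mathbb S_{2s}$ and $\inf_{\mathbb S_s}\widehat{\mathbb M}\le\eta^2$. Then*
$$\phi(\varepsilon_0,\eta)\ \lesssim\ \inf_{\hat\alpha}\sup_{\mathcal P_\eta}\mathbb E\,\widehat{\mathbb M}(\hat\alpha)\ \lesssim\ \phi(\varepsilon,\eta),$$
*where the infimum is over possibly randomized estimators with values in $\mathbb S_s$, based on $n$ observations.*

The two bounds have the same order if $d/s\ge n^a$ for a fixed $a>0$. They always agree up to a logarithmic factor. The theorem is assembled from the more general statements below.

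### 2.2 A quadratic form equivalent to the criterion

Let $I$ be a finite set, let $r:I\to\mathbb Z$ be injective, and let $z\in\mathbb R^I$. Call $(i,j)$ an *inversion* if $r(i)<r(j)$ and $z_i\ge z_j$. Its *length* is $r(j)-r(i)$. Build a set $\mathcal E(r,z)$ of disjoint pairs by repeatedly choosing a longest inversion among the elements not yet used, until none is left. Ties are broken lexicographically.

**Theorem 2.2.** *For every $\mu\in[-1,1]^I$ such that $\mu_i\le\mu_j$ whenever $r(i)<r(j)$,*
$$\frac12\sum_{(i,j)\in\mathcal E(r,z)}(\mu_j-\mu_i)^2\ \le\ \min_{\Psi\in\mathcal M^1}\sum_{i\in I}(\mu_i-\Psi(z_i))^2\ \le\ 2\sum_{(i,j)\in\mathcal E(r,z)}(\mu_j-\mu_i)^2.$$

The middle term is the noise-free criterion that Balabdaoui et al. (2021, Lemma 5.2) analyze by undoing one inversion at a time. Matchings of violated pairs are a standard tool in monotonicity testing (Fischer et al., 2002; Chakrabarty and Seshadhri, 2013). What matters here is that $\mathcal E(r,z)$ does not depend on $\mu$, so the same pairs serve for every ridge function.

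### 2.3 The estimator and its risk

For convenience, the sample in this subsection has size $2n$ with $n\ge2$. Let $1\le s\le d$, $k=n^{1/3}$ and $b=\lceil32H\rceil$. The resolution $L$ ranges over the powers of two in $[1,n]$.

1. *Bandwidths.* Let $\hat g$ be a least-squares fit to observations $n+1,\dots,2n$ over
$$\mathcal G=\{x\mapsto\Psi(\alpha^Tx):\alpha\in\mathbb S_s,\ \Psi\in\mathcal M^1\}.$$
Let $\hat q_1\le\dots\le\hat q_n$ be the ordered values of $\hat g(X_1),\dots,\hat g(X_n)$. Set $\hat q_r=-1$ for $r\le0$ and $\hat q_r=1$ for $r>n$. Cover $\{1,\dots,n\}$ by consecutive integer intervals of length $\ell$, the largest power of two not exceeding $n^{2/3}$. Recursively bisect each interval $W$ for which $|W|>1$ and $\hat q$ varies by more than $|W|^{-1/2}$ on $5W$, the concentric interval five times as long. Call the resulting partition $\mathcal W$, and put $h_r=\max(b,|W|/L)$ for $r\in W\in\mathcal W$.

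2. *One-sided averages.* Split $\{1,\dots,n\}$ into $I$ and $I'$ by independent fair coins. For $\alpha\in\mathbb S_s$, let $r_\alpha(i)$ be the rank of $\alpha^TX_i$ among the first $n$ observations, with ties broken by label. If $r_\alpha(i)=r$, let $U_i$ and $V_i$ be the averages of the $Y_j$, $j\in I'$, with rank in $(r,r+h_r]$ and in $[r-h_r,r)$ respectively. If the relevant window leaves $\{1,\dots,n\}$ or contains no such $j$, set $U_i=1$ or $V_i=-1$ instead.

3. *Contrasts.* For $\alpha,\beta\in\mathbb S_s$, form $\mathcal E=\mathcal E(r_\alpha,(\beta^TX_i)_{i\in I})$ on the set $I$, and define
$$Z^{\alpha\beta}=(Y_j-Y_i)_{(i,j)\in\mathcal E},\qquad w^{\alpha\beta L}=(U_j-V_i)_{(i,j)\in\mathcal E}.$$

4. *Selection.* With the convention that a supremum over the empty set is zero, put
$$\mathcal C=\Big\{\beta\in\mathbb S_s:\ \langle w_+^{\alpha\beta1},Z^{\alpha\beta}\rangle\le\sqrt{8H}\,\|w_+^{\alpha\beta1}\|\ \text{ for all }\alpha\in\mathbb S_s\Big\},$$
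$$\mathbb T(\beta)=\min_L\Big\{\max_{\alpha\in\mathcal C}\langle w^{\alpha\beta L},Z^{\alpha\beta}\rangle_++\sqrt{HkL}\Big\}.$$

The function $\mathbb T$ takes finitely many values, so it has a minimizer over every nonempty set.

**Theorem 2.3.** *Assume (A) with $\alpha_0\in\mathbb S_s$.*

1. *The set $\mathcal C$ contains $\alpha_0$ with probability at least $1-n^{-2}$, and*
$$\mathbb E\sup_{\beta\in\mathcal C}\widehat{\mathbb M}(\beta)\lesssim\varepsilon^2+\delta\varepsilon.$$
2. *Let $\mathcal S\subset\mathbb S_s$ be nonempty, let $\eta^2=\inf_{\mathcal S}\widehat{\mathbb M}$, and let $\hat\alpha$ minimize $\mathbb T$ over $\mathcal S$. Then*
$$\mathbb E\,\widehat{\mathbb M}(\hat\alpha)\lesssim\phi(\varepsilon,\eta).$$

The construction relies on signs. If $\beta=\alpha_0$, every contrast has nonpositive mean, whatever $\alpha$ is. If $\alpha=\alpha_0$, every contrast has nonnegative mean, and its weight has a mean at least as large. In that case $\langle w,Z\rangle$ is an upward biased estimate of the quadratic form in Theorem 2.2. Increasing $L$ reduces the bias and increases the noise. Splitting the sample to estimate a quadratic functional is classical (Bickel and Ritov, 1988), as is adaptive bisection (Birman and Solomjak, 1967).

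### 2.4 Lower bounds

The well-specified rate is already unavoidable for Gaussian covariates.

**Theorem 2.4.** *Let $X\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,1)$ be independent. If $2\le s\le d$ and $\varepsilon_0\le1$, then every estimator $\hat\alpha$ with values in the unit sphere satisfies*
$$\sup_{\alpha_0\in\mathbb S_s,\ \Psi_0\in\mathcal M^1}\mathbb E\,\widehat{\mathbb M}(\hat\alpha)\gtrsim\varepsilon_0^2+\delta\varepsilon_0.$$

The additional cost of misspecification is unavoidable even if the design and the true index are known.

**Theorem 2.5.** *Let $1\le s\le d/2$ and $\varepsilon_0\le\eta\le\varepsilon_0^{1/3}\delta^{2/3}$, and let $n$ exceed an absolute constant. There exist a distribution of $X$ and an index $\alpha_0\in\mathbb S_{2s}$ with the following property under independent standard Gaussian noise. For every estimator $\hat\alpha\in\mathbb S_s$, there is $\Psi_0\in\mathcal M^1$ for which*
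$$\inf_{\mathbb S_s}\widehat{\mathbb M}\le\eta^2\qquad\text{and}\qquad\mathbb E\,\widehat{\mathbb M}(\hat\alpha)\gtrsim\delta\sqrt{\varepsilon_0\eta}.$$

## 3 Discussion

By Young's inequality, Theorem 2.3 implies the oracle inequality
$$\mathbb E\,\widehat{\mathbb M}(\hat\alpha)\lesssim\inf_{\mathcal S}\widehat{\mathbb M}+\frac Hn+\frac{H^{1/3}}{n^{7/9}}.$$
The exponent $7/9$ cannot be improved by enlarging the constant in front of the infimum. To see this, suppose that $\varepsilon_0/\delta\to0$ and take $\eta=\lambda\varepsilon_0^{1/3}\delta^{2/3}$ in Theorem 2.5, with $\lambda$ small. In units of $\varepsilon_0^{2/3}\delta^{4/3}$, the risk is at least of order $\lambda^{1/2}$, whereas the infimum is at most $\lambda^2$. The well-specified and misspecified situations described by Balabdaoui et al. (2021) therefore have different optimal rates.

Several questions remain. We do not know whether the logarithmic factor is needed in fixed dimension, nor the best leading constant in the oracle inequality. The design in Theorem 2.5 is discrete, and particular designs may allow faster rates under misspecification. Finally, our estimator enumerates orderings, as the exact LSE does. For sparsity sets, its cost is polynomial in $n$ and $d$ only when $s$ is fixed.

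## 4 Proof of the main results

### 4.1 Proof of Theorem 2.2

If $(i,j)$ is an inversion and $\Psi$ is nondecreasing, then $\Psi(z_j)\le\Psi(z_i)$. Hence, for any vector $\mu$,
$$(\mu_j-\mu_i)_+^2\le2(\mu_j-\Psi(z_j))^2+2(\mu_i-\Psi(z_i))^2.\tag{3}$$
Summing over the disjoint pairs gives the first inequality.

For $u\in I$, put $(u^-,u^+)=(i,j)$ if $u$ belongs to a chosen pair $(i,j)$, and $u^-=u^+=u$ otherwise. In both cases,
$$r(u^-)\le r(u)\le r(u^+)\qquad\text{and}\qquad z_{u^+}\le z_u\le z_{u^-}.$$
We claim that $z_u\le z_v$ implies $r(u^-)\le r(v^+)$. If not, then
$$r(v^-)\le r(v^+)<r(u^-)\le r(u^+)\qquad\text{and}\qquad z_{u^+}\le z_{v^-}.$$
So $(v^-,u^+)$ is an inversion, strictly longer than any chosen pair containing $v^-$ or $u^+$. The procedure cannot stop with both of these elements unused. But at the first step that uses one of them, the longer inversion was still available. This contradiction proves the claim.

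Define $\Psi(t)=\max\{\mu_{u^-}:z_u\le t\}$, with value $-1$ if the set is empty. Then $\Psi\in\mathcal M^1$, and by the claim, both $\Psi(z_v)$ and $\mu_v$ lie in $[\mu_{v^-},\mu_{v^+}]$. Summing over $v$ gives the second inequality. $\square$

### 4.2 Proof of Theorem 2.3

An arrangement of $K$ hyperplanes in $\mathbb R^s$ has at most $\sum_{j\le s}2^j\binom Kj\le(1+2K)^s$ faces. Consequently, on any $2n$ points, $\mathbb S_s$ induces at most
$$\binom ds(2n)^{2s}\le e^H\tag{4}$$
orderings, ties included. Steps 2 and 3 depend on $\alpha$ and $\beta$ only through these orderings. Note that $e^H\ge n^2$.

We use two classical facts. Sorting two vectors does not increase their Euclidean distance. Also, for a sequence $y$ on $\mathbb Z$, the Hardy–Littlewood maximal function $y^*(r)=\sup_{J\ni r}|J|^{-1}\sum_{t\in J}|y_t|$, where $J$ ranges over intervals, satisfies $\|y^*\|\lesssim\|y\|$.

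**Lemma 4.1.** *Let $P$ be the distribution of $X$, and let $P_N$ be the empirical distribution of $N\in[n/4,n]$ independent copies. With probability at least $1-n^{-2}$,*
$$\sup_{g\in\mathcal G}\big|\,\|m-g\|_{L_2(P)}-\|m-g\|_{L_2(P_N)}\big|\lesssim\varepsilon.$$

*Proof.* Consider the sets $\{g\le t,m>u\}$ and $\{m\le t,g>u\}$, where $g\in\mathcal G$ and $t,u\in\mathbb R$. By (4), they have at most $K=2e^H(2n+1)^2$ traces on $2N$ points. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) show that, with probability at least $1-n^{-2}$, each of these sets $E$ satisfies
$$\big|\sqrt{P(E)}-\sqrt{P_N(E)}\big|\le2\sqrt{\log(8Kn^2)/N}\lesssim\varepsilon.$$
Moreover,
$$(m-g)^2=2\iint_{-1\le t<u\le1}\big(\mathbf 1\{g\le t,m>u\}+\mathbf 1\{m\le t,g>u\}\big)\,dt\,du.$$
The lemma follows from Fubini's theorem and the triangle inequality in $L_2(dt\,du;\mathbb R^2)$. $\square$

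Write $\mu_i=m(X_i)$. Let $q_1\le\dots\le q_n$ be the ordered values of $\mu_1,\dots,\mu_n$, extended to $\mathbb Z$ in the same way as $\hat q$. Put $B=k+\|q-\hat q\|^2$. By the sorting inequality and Lemma A.1,
$$\mathbb EB\le k+n\,\mathbb E\|\hat g-m\|^2_{L_2(P)}\lesssim n(\delta^2+\varepsilon^2).\tag{5}$$

**Lemma 4.2.** *For every $L$,*
$$\sum_{r=1}^n\frac1{h_r}\lesssim kL\qquad\text{and}\qquad\sum_{r=1}^n(q_{r+h_r}-q_{r-h_r})^2\lesssim H+\frac BL.$$

*Proof.* Among the intervals $W$ of length $2^j$ in the bisection, the variations of $\hat q$ on $5W$ sum to at most $10$. So at most $10\cdot2^{j/2}$ of them are bisected, and $|\mathcal W|\lesssim n/\ell+\sqrt\ell\lesssim k$. Each $W\in\mathcal W$ contributes at most $L$ to the first sum, which proves the first bound.

In the second sum, the ranks with $h_r=b$ contribute at most $2\sum_{r\in\mathbb Z}(q_{r+b}-q_{r-b})=8b$. Now let $W\in\mathcal W$ satisfy $h=|W|/L>b$, and let $o_W$ be the variation of $q$ on $3W$. By monotonicity,
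$$\sum_{r\in W}(q_{r+h}-q_{r-h})^2\le o_W\sum_{r\in W}(q_{r+h}-q_{r-h})\le\frac{2|W|}{L}\,o_W^2.$$
Also, $o_W$ is at most the difference between the averages of $q$ on the last and first fifths of $5W$. Since $W$ was not bisected, this gives
$$o_W\le|W|^{-1/2}+5\min_{r\in W}(q-\hat q)^*(r).$$
The sum of $|W|o_W^2$ over these disjoint intervals is therefore $\lesssim|\mathcal W|+\|q-\hat q\|^2\lesssim B$. $\square$

We now prove the theorem in four steps. Put
$$D(\beta)=\sqrt{n\widehat{\mathbb M}(\beta)}+\sqrt H,\qquad\Gamma=H+\sqrt{HB}.$$
For a given $(\alpha,\beta,L)$ we drop the superscripts. We write $\nabla y=(y_j-y_i)_{(i,j)\in\mathcal E}$ and $\Delta=\nabla\mu$, so that $Z=\Delta+\nabla\xi$.

**Step 1: the design.** Outside an event of probability $O(1/n)$, the following hold:

- $|I|\ge n/4$;
- the bound of Lemma 4.1 holds on both $I$ and $\{1,\dots,n\}$;
- for every $\alpha$, any $h\ge b$ consecutive ranks include at least $h/4$ elements of $I'$.

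For the last property, Hoeffding's inequality and (4) bound the failure probability by $e^Hn^2e^{-b/8}\le n^{-2}$. We assume these properties until the end of the proof.

Inequality (3), and its analogue for nondecreasing functions of $\alpha^TX$, give
$$\|\Delta_+\|\lesssim D(\beta),\qquad\|\Delta_-\|\lesssim D(\alpha).\tag{6}$$
Theorem 2.2 and Lemma 4.1 give
$$\Delta\ge0\quad\text{and}\quad D(\beta)\lesssim\|\Delta\|+\sqrt H\qquad\text{if }\alpha=\alpha_0.\tag{7}$$

Write $w=w^\circ+GY$, where $w^\circ$ collects the boundary constants and the matrix $G$ acts only on the coordinates in $I'$. Each one-sided average of a vector is bounded by eight times its maximal function in the order $r_\alpha$. Since the pairs are disjoint, the operator and Frobenius norms satisfy
$$\|G\|_{\rm op}\lesssim1,\qquad\|G\|_F^2\lesssim\sum_r1/h_r\lesssim kL.$$

Put $\mu_i^\alpha=q_{r_\alpha(i)}$. For every vector $\nu=(\Psi(\alpha^TX_i))_{i\le n}$ with $\Psi\in\mathcal M^1$, sorting gives $\|\mu^\alpha-\nu\|\le\|\mu-\nu\|$. Hence $\|\mu-\mu^\alpha\|\lesssim D(\alpha)$. Moreover, $\mu^{\alpha_0}=\mu$. We decompose
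$$w=\Delta+u+v+G\xi,\qquad u=w^\circ+(G-\nabla)\mu^\alpha,\quad v=(G-\nabla)(\mu-\mu^\alpha).$$
At rank $r$, the upper average of $\mu^\alpha$ lies in $[q_r,q_{r+h_r}]$, and the lower average lies in $[q_{r-h_r},q_r]$. This includes the boundary cases. By Lemma 4.2,
$$u\ge0,\qquad\|u\|^2\lesssim H+B/L,\qquad\|v\|\lesssim D(\alpha),\qquad v=0\ \text{ if }\alpha=\alpha_0.\tag{8}$$

**Step 2: the noise.** Condition on the covariates, the coins and $\hat g$. Then $w$ and $\nabla\xi$ are independent, because $I$ and $I'$ are disjoint. The coordinates of $\nabla\xi$ are independent and sub-Gaussian with variance proxy $2$.

If $\beta=\alpha_0$, then $\Delta\le0$. Each inequality defining $\mathcal C$ therefore fails at $\alpha_0$ with probability at most $e^{-2H}$. By (4), $\mathbb P(\alpha_0\notin\mathcal C)\le n^{-2}$. This argument does not use the event of Step 1.

Hsu et al. (2012, Theorem 2.1) show that $\|G\xi\|\le\|G\|_F+\sqrt{2t}\,\|G\|_{\rm op}$ with probability at least $1-e^{-t}$. Apply this and the sub-Gaussian tail bound at level $e^{-4H}$ to each of the at most $e^{3H}$ distinct triples $(\alpha,\beta,L)$. Outside an event of probability $O(1/n)$, all triples satisfy
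$$\|G\xi\|\lesssim\sqrt{kL}+\sqrt H,\qquad|\langle G\xi,\Delta\rangle|\lesssim\sqrt H\|\Delta\|,$$
$$|\langle w,\nabla\xi\rangle|+|\langle w_+,\nabla\xi\rangle|\lesssim\sqrt H\|w\|.$$
Together with (8), the first bound gives
$$\sqrt H\|w\|\lesssim\sqrt H(\|\Delta\|+\|v\|)+\Gamma+\sqrt{HkL}.\tag{9}$$
We assume from now on that these bounds hold and that $\alpha_0\in\mathcal C$. Since $\widehat{\mathbb M}\le1$, the excluded events contribute $O(1/n)\lesssim\varepsilon^2$ to the expectations in the theorem.

**Step 3: the confidence set.** Let $\beta\in\mathcal C$, and take $\alpha=\alpha_0$ and $L=1$. Since $\Delta\ge0$, $u\ge0$ and $v=0$,
$$\|\Delta\|^2\le\langle\Delta+u,\Delta\rangle\le\langle w_+,\Delta\rangle+|\langle G\xi,\Delta\rangle|.$$
Now $\langle w_+,\Delta\rangle=\langle w_+,Z\rangle-\langle w_+,\nabla\xi\rangle\lesssim\sqrt H\|w\|$, by the definition of $\mathcal C$ and Step 2. Using (9) and $k\le B$, we get $\|\Delta\|^2\lesssim\sqrt H\|\Delta\|+\Gamma$. By (7),
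$$D(\beta)^2\lesssim\Gamma\qquad\text{for all }\beta\in\mathcal C.\tag{10}$$
By (5) and Jensen's inequality, $\mathbb E\Gamma\lesssim n(\varepsilon^2+\delta\varepsilon)$. This proves the first claim.

**Step 4: the criterion $\mathbb T$.** Let $\alpha\in\mathcal C$ and $\beta\in\mathbb S_s$. By (6), (8) and (10), $\|v\|+\|\Delta_-\|\lesssim\sqrt\Gamma$. Step 2 then yields
$$\big|\langle w,Z\rangle-\langle\Delta+u+v,\Delta\rangle\big|\lesssim\sqrt H\|\Delta\|+\Gamma+\sqrt{HkL}.\tag{11}$$
For $\alpha=\alpha_0$, the second inner product is at least $\|\Delta\|^2$. So $\|\Delta\|^2\lesssim\langle w,Z\rangle_++\sqrt{HkL}+\Gamma$ for every $L$, and (7) gives
$$D(\beta)^2\lesssim\mathbb T(\beta)+\Gamma.\tag{12}$$

For a general $\alpha\in\mathcal C$, the sign of $u$ gives
$$\langle u,\Delta\rangle\le\|u\|\,\|\Delta_+\|\lesssim D(\beta)\big(\sqrt H+\sqrt{B/L}\big).$$
Since also $\|\Delta\|\lesssim D(\beta)+\sqrt\Gamma$, it follows from (11) that, for every $L$,
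$$\mathbb T(\beta)\lesssim D(\beta)^2+\Gamma+D(\beta)\sqrt{B/L}+\sqrt{HBL}.$$
The ratio $D(\beta)/\sqrt H$ lies in $[1,n]$, so we can choose $L$ within a factor two of it. We obtain
$$\mathbb T(\beta)+\Gamma\lesssim D(\beta)^2+\big(B\sqrt H\,D(\beta)\big)^{1/2}.\tag{13}$$
Apply (12) at $\hat\alpha$ and (13) at $\beta\in\mathcal S$, and note that $\inf_{\mathcal S}D=\sqrt n(\varepsilon+\eta)$. This gives
$$\widehat{\mathbb M}(\hat\alpha)\lesssim(\varepsilon+\eta)^2+\sqrt{B/n}\,\sqrt{\varepsilon(\varepsilon+\eta)}.$$
The second claim follows from (5). $\square$

### 4.3 Proof of Theorem 2.4

Both lower bounds use the following variant of the second moment method (Ingster and Suslina, 2003).

**Lemma 4.3.** *Let $\pi_0,\pi_1$ be distributions on $\{f\in\mathbb R^N:\|f\|^2\le R\}$, and let $Q_j=\int\mathcal N(f,I_N)\,d\pi_j(f)$. Then*
$$\chi^2(Q_0\|Q_1)\le e^{3R/2}\iint e^{3\langle f,g\rangle}\,d(\pi_0-\pi_1)(f)\,d(\pi_0-\pi_1)(g).$$

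*Proof.* Let $\Lambda_f(y)=\exp(\langle f,y\rangle-\|f\|^2/2)$ and $\Lambda_j=\int\Lambda_f\,d\pi_j$. Take $L_p$ norms under the standard Gaussian measure. By the Cauchy–Schwarz inequality,
$$\chi^2(Q_0\|Q_1)\le\|\Lambda_0-\Lambda_1\|_4^2\,\|1/\Lambda_1\|_2.$$
Jensen's inequality gives $\|1/\Lambda_1\|_2\le e^{3R/2}$. The Ornstein–Uhlenbeck operator with correlation $3^{-1/2}$ maps $\Lambda_{\sqrt3f}$ to $\Lambda_f$, and it is a contraction from $L_2$ to $L_4$ (Nelson, 1973). Hence
$$\|\Lambda_0-\Lambda_1\|_4^2\le\Big\|\int\Lambda_{\sqrt3f}\,d(\pi_0-\pi_1)(f)\Big\|_2^2,$$
and the right-hand side is the stated double integral. $\square$

Let $k=\lceil n^{1/3}\rceil$ and $B_j=((j-1)/k,j/k]$ for $j\le k$. Draw $t_1,\dots,t_k$ independently, with $t_j$ uniform on the middle half of $B_j$. We use the random staircase
$$\Psi_0(u)=\frac1k\sum_{j=1}^k\mathbf 1\{u>t_j\}.$$
For a unit vector $\alpha$, let $P_\alpha$ be the distribution of the sample with true index $\alpha$, averaged over the $t_j$.

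**Step 1: the loss.** Let $\vartheta$ be the angle between unit vectors $\alpha$ and $\beta$. For all $t\in[0,1]$ and all nondecreasing $\psi:\mathbb R\to\{0,1\}$,
$$\mathbb P\big(\mathbf 1\{\alpha^TX>t\}\ne\psi(\beta^TX)\big)\gtrsim\vartheta.\tag{14}$$
Indeed, work in a plane containing $\alpha$ and $\beta$. The sector $\{\|y\|\le1:\alpha^Ty>0>\beta^Ty\}$ has area $\vartheta/2$. For each $y$ in it, the two indicators disagree at one or both of the points $t\alpha\pm y$. The Gaussian density is bounded below at these points, which proves (14).

Suppose that $\alpha$ is the true index, and let $g=\Psi(\beta^T\cdot)$ with $\Psi\in\mathcal M$. Let $K$ count the levels $c=(j-\frac12)/k$, $j\le k$, for which $\mathbf 1\{m(X)>c\}\ne\mathbf 1\{g(X)>c\}$. Then $|m(X)-g(X)|\ge K/(2k)$, and $\mathbb EK\gtrsim k\vartheta$ by (14). Since $\mathbb EK^2\ge\max\{\mathbb EK,(\mathbb EK)^2\}$, every realization of the staircase satisfies
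$$\widehat{\mathbb M}(\beta)\gtrsim\vartheta^2+\vartheta/k.\tag{15}$$

**Step 2: the information.** With $\mathbf e_1$ the first basis vector, we show that
$$\mathrm{KL}(P_\alpha\|P_{\mathbf e_1})\lesssim n\|\alpha-\mathbf e_1\|^2.\tag{16}$$
Condition on the design. Put $x_i=\mathbf e_1^TX_i$, $\zeta_i=(\alpha-\mathbf e_1)^TX_i$ and $\tilde x_i=x_i+\zeta_i\mathbf 1\{|\zeta_i|\le1/(4k)\}$. Let $Q$ be the mixture in which $Y_i$ has mean $\Psi_0(\tilde x_i)$. An interval of length $l$ contains at most $kl+2$ jumps, so
$$|\Psi_0(x_i+\zeta_i)-\Psi_0(\tilde x_i)|\le9|\zeta_i|.$$
By convexity, $\mathrm{KL}(P_\alpha\|Q)\lesssim\sum_i\zeta_i^2$.

Under both $Q$ and $P_{\mathbf e_1}$, the $n_j$ responses with $x_i\in B_j$ involve only $t_j$. These groups are independent, and the remaining responses have the same distribution under both. After subtracting $(j-1)/k$, the two mean vectors in group $j$ are
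$$f_t=k^{-1}(\mathbf 1\{\tilde x_i>t\})_i,\qquad g_t=k^{-1}(\mathbf 1\{x_i>t\})_i,$$
with $t=t_j$. Their squared norms are at most $R_j=n_j/k^2$. For $t>t'$,
$$\langle f_t,f_{t'}-g_{t'}\rangle=k^{-2}\#\{i:x_i\le t',\ \tilde x_i>t\},$$
$$\langle g_t,g_{t'}-f_{t'}\rangle=k^{-2}\#\{i:\tilde x_i\le t',\ x_i>t\}.$$
Hence the expression
$$e^{3\langle f_t,f_{t'}\rangle}-e^{3\langle f_t,g_{t'}\rangle}+e^{3\langle g_t,g_{t'}\rangle}-e^{3\langle g_t,f_{t'}\rangle},$$
which is symmetric in $(t,t')$, is at most $3e^{3R_j}k^{-2}$ times the number of $i$ for which both $t$ and $t'$ lie between $x_i$ and $\tilde x_i$. For independent copies $t,t'$ of $t_j$, each such event has probability at most $(2k\zeta_i)^2$. By Lemma 4.3, the $\chi^2$ divergence in group $j$ is at most
$$\chi_j^2:=12e^{9R_j/2}\sum_{i:\,x_i\in B_j}\zeta_i^2.$$

The Donsker–Varadhan inequality, applied to $\log(dQ/dP_{\mathbf e_1})$, gives
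$$\mathrm{KL}(P_\alpha\|P_{\mathbf e_1})\le2\,\mathrm{KL}(P_\alpha\|Q)+\log\big(1+\chi^2(Q\|P_{\mathbf e_1})\big)\lesssim\sum_i\zeta_i^2+\sum_j\chi_j^2.$$
We now average over the design. Given $X_i$ with $x_i\in B_j$, the variable $n_j-1$ is binomial with mean at most $n/k\le k^2$. So the conditional expectation of $e^{9R_j/2}$ is bounded by an absolute constant, and (16) follows.

**Step 3: conclusion.** By the Varshamov–Gilbert bounds (Massart, 2007, Lemmas 4.7 and 4.10), there are $N\ge2$ vectors $v_j\in\mathbb S_{s-1}$ orthogonal to $\mathbf e_1$, with mutual distances $\gtrsim1$ and $\log N\gtrsim n\varepsilon_0^2$. Let $\theta=\kappa\varepsilon_0$, and consider $\mathbf e_1$ together with the indices $\cos\theta\,\mathbf e_1+\sin\theta\,v_j$. Their mutual angles are $\gtrsim\theta$. For a small absolute constant $\kappa$, (16) bounds each divergence from $P_{\mathbf e_1}$ by $(\log N)/10$.

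By Fano's inequality (Tsybakov, 2009, Theorem 2.5), under one of these mixtures the angle between $\hat\alpha$ and the true index is $\gtrsim\varepsilon_0$ with probability $\gtrsim1$. The theorem follows from (15). $\square$

### 4.4 Proof of Theorem 2.5

Put $b=\lfloor\log_2(d/s)\rfloor$ and $h=sb$, so that $h$ has the order of $n\varepsilon_0^2$. The hypothesis implies $\varepsilon_0\le\eta\le\delta$, and hence $h\lesssim n^{1/3}$. For a large absolute constant $C_0\ge2$, define
$$k=h\lceil n^{1/3}/h\rceil,\quad A=\Big\lceil\frac{C_0\delta}{\sqrt{\varepsilon_0\eta}}\Big\rceil,\quad p=\Big\lceil\frac{\delta\sqrt{\varepsilon_0}}{\eta^{3/2}}\Big\rceil,\quad N=4Ak.$$
We have $1\le\delta\sqrt{\varepsilon_0}\,\eta^{-3/2}\le\delta/\sqrt{\varepsilon_0\eta}$ and $n^{1/3}\le k\lesssim n^{1/3}$. It follows that
$$p\le A,\qquad Ap\ge\frac{\delta^2}{\eta^2},\qquad\frac kh\cdot\frac p{A^3}\lesssim C_0^{-3},\qquad N\lesssim C_0\sqrt n.\tag{17}$$

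**Step 1: the model.** Let $J$ be uniform on $\{1,\dots,N\}$. Cut this set into $k$ blocks of $4A$ consecutive integers. Group the blocks into $h$ regions $R_{gj}$, $g\le s$, $j\le b$, of $k/h$ blocks each. For $g\le s$ and $v\in\{0,1\}^b$, define the covariate
$$X_{g,v}=\#\{t\le J:\ t\in R_{gj}\text{ and }t\equiv v_j\ (\mathrm{mod}\ 2)\text{ for some }j\}.$$
This uses $s2^b\le d$ coordinates, and we set the others to zero. Since $J=\sum_g(X_{g,\mathbf 0}+X_{g,\mathbf 1})$, there is $\alpha_0\in\mathbb S_{2s}$ such that $\alpha_0^TX$ is a positive multiple of $J$.

Let $\gamma$ be the probability vector on $\mathbb Z$ with mass $1/2$ at $0$ and mass $1/(2p)$ at each of $1,3,\dots,2p-1$. It satisfies
$$\sum_t(-1)^t\gamma(t)=0.\tag{18}$$
Given $\omega\in\{0,1\}^{s\times b}$, we take $m(X)=F(J)$, where $F(0)=0$ and the increments of $F$ are drawn independently in each block. Number the points of a block in $R_{gj}$ from $1$ to $4A$. Draw $S$ uniformly from $\{2,\dots,A+1\}$, and let $T$ be the element of $\{S,S+1\}$ with parity $\omega_{gj}$. The increment of $F$ at point $t$ of the block is $\gamma(t-T)/k$.

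Then $F$ is nondecreasing with values in $[0,1]$, so (A) holds. The increments vanish at the first and last points of each block.

**Step 2: the loss.** Call $t\in R_{gj}$ *free* if $t\equiv\omega_{gj}$ modulo $2$. With $\omega_g$ the $g$-th row of $\omega$, the $s$-sparse score $\sum_gX_{g,\omega_g}$ counts the free points up to $J$. The value of $F$ at the last such point, taken to be zero if there is none, is a nondecreasing function of this score. It differs from $F(J)$ at only $p$ points per block, each time by $1/(2pk)$. By (17),
$$\inf_{\mathbb S_s}\widehat{\mathbb M}\le\frac{kp}{N(2pk)^2}=\frac1{16Apk^2}\le\eta^2.$$

Now let $\beta\in\mathbb S_s$. For at least $s/2$ values of $g$, at most one of the coefficients $\beta_{g,v}$ is nonzero. For each such $g$, we say that $\beta$ *guesses* $\omega_{gj}=v_j$ for all $j$, where $v$ labels the nonzero coefficient, or $v=\mathbf 0$ if there is none. Thus $\beta$ makes at least $h/2$ guesses.

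If the guess for $\omega_{gj}$ is wrong, then $\beta^TX$ takes the same value at $T-1$ and $T$ in every block of $R_{gj}$, while $F$ jumps by $1/(2k)$. Each of these blocks contributes at least $1/(8Nk^2)$ to the criterion. Hence
$$\widehat{\mathbb M}(\beta)\ge\frac{\#\{\text{wrong guesses}\}}{32\,hAk^2}.\tag{19}$$

**Step 3: the information in one block.** Suppose first that each point is observed exactly $\nu=\lceil2n/N\rceil$ times. After centering and scaling, a sufficient statistic for a block is $\mathcal N(f_T,I_{4A})$, where
$$f_T(t)=a\sum_{t'\le t}\gamma(t'-T),\qquad a=\sqrt\nu/k.$$
For large $n$, we have $\nu\le3n/N$. So $\|f_T\|^2\le4Aa^2\le3$, and in particular $a^2\le1/A$.

The two distributions of $T$ differ by $A^{-1}\sum_S(-1)^S(\mathbf 1_{\{S\}}-\mathbf 1_{\{S+1\}})$. Put $d_S=f_S-f_{S+1}=a\gamma(\cdot-S)$ and
$$K_{SS'}=e^{3\langle f_{S+1},f_{S'+1}\rangle},\quad x=3\langle d_S,f_{S'+1}\rangle,\quad y=3\langle f_{S+1},d_{S'}\rangle,\quad z=3\langle d_S,d_{S'}\rangle.$$
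Then $K_{SS'}\le e^9$ and $x,y,z\in[0,3/A]$. The double integral in Lemma 4.3 equals
$$\frac1{A^2}\sum_{S,S'=2}^{A+1}(-1)^{S+S'}K_{SS'}\Big[(e^x-1)(e^y-1)+e^{x+y}(e^z-1)\Big].\tag{20}$$

Fix $S$. Each of $K_{SS'}$, $x$ and $y$ is monotone in $S'$. The product $K_{SS'}(e^x-1)(e^y-1)$ therefore has supremum and total variation $O(A^{-2})$, and its alternating sum over $S'$ is $O(A^{-2})$. So the first term contributes $O(A^{-3})$ to (20).

For the second term, note that $z=3a^2\sum_t\gamma(t-S)\gamma(t-S')$ vanishes unless $|S-S'|<2p$. Its sum over all $S'\in\mathbb Z$ is $3a^2$, and its alternating sum is zero by (18). Changing $S'$ by one changes $\log K_{SS'}$ by at most $3/A$. Consequently,
$$K_{SS'}e^{x+y}(e^z-1)=z\big(K_{SS}+O(p/A)\big).$$
If $S$ is at distance at least $2p$ from both ends of its range, the leading terms cancel and the alternating sum over $S'$ is $O(p/A^2)$. For the other values of $S$, of which there are at most $4p$, it is $O(1/A)$. So the second term contributes $O(p/A^3)$ to (20).

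By Lemma 4.3, the $\chi^2$ divergence between the two parities in one block is $O(p/A^3)$.

**Step 4: conclusion.** By (17), changing one entry of $\omega$ produces a Kullback–Leibler divergence $\lesssim C_0^{-3}$ in the experiment of Step 3. We fix $C_0$ so that the total variation distance is at most $1/8$.

In the actual sample, some point is observed more than $\nu$ times with probability at most $Ne^{-n/(3N)}$, which is below $1/8$ for large $n$. Otherwise, given the design, the data form a subsample of the experiment of Step 3. Neighboring values of $\omega$ therefore give distributions of the sample at total variation distance at most $1/4$.

Draw $\omega$ uniformly. For each entry, the probability that $\hat\alpha$ makes a correct guess exceeds the probability that it makes a wrong one by at most $1/4$. Since at least $h/2$ guesses are made, the expected number of wrong guesses is at least $h/8$. By (19), the average risk is at least
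$$\frac1{256Ak^2}\gtrsim\delta\sqrt{\varepsilon_0\eta}.$$
Some realization of $F$ attains this bound. $\square$

### 4.5 Proof of Theorem 2.1

For the upper bound, apply Theorem 2.3 with $2s$ and $\lfloor n/2\rfloor$ in place of $s$ and $n$, and with $\mathcal S=\mathbb S_s$.

The lower bound follows from Theorem 2.4 if $\eta\le\varepsilon_0$, and from Theorem 2.5 if $\varepsilon_0\le\eta\le\varepsilon_0^{1/3}\delta^{2/3}$. In the remaining case, $\phi(\varepsilon_0,\eta)\lesssim\eta^2$. Take $X$ standard Gaussian, $\alpha_0$ with $2s$ equal nonzero coordinates, and $\Psi_0(u)=\eta\mathbf 1\{u>0\}$. Then $\widehat{\mathbb M}\le\eta^2$. Every $\beta\in\mathbb S_s$ makes an angle of at least $\pi/4$ with $\alpha_0$. Thresholding $\Psi$ at $\eta/2$ in (14) gives $\widehat{\mathbb M}(\beta)\gtrsim\eta^2$. $\square$

## A The LSE in the monotone single index model

### A.1 An upper bound

The following standard bound is the version of the result of Balabdaoui et al. (2019a) that we need for arbitrary designs and sparse indices.

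**Lemma A.1.** *Under (A) with $\alpha_0\in\mathbb S_s$, the least-squares fit $\hat g$ over $\mathcal G$, based on $n$ observations, satisfies $\mathbb E\|\hat g-m\|_{L_2(P)}^2\lesssim\delta^2+\varepsilon^2$.*

*Proof.* Under any probability measure, the $L_2$ entropy of $\mathcal M^1$ at radius $u$ is $O(1/u)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). By (4), the entropy of $\mathcal G$ in $L_2(P_n)$ is at most $H+O(1/u)$. Its entropy integral up to $u$ is therefore at most $\Phi(u)=C(u\sqrt H+\sqrt u)$.

Theorem 9.1 of van de Geer (2000) states that, for sub-Gaussian errors and such a bound with $\Phi(u)/u^2$ nonincreasing,
$$\mathbb P\big(\|\hat g-m\|_{L_2(P_n)}>u\big)\le C'e^{-nu^2/C'}\qquad\text{whenever }\sqrt n\,u^2\ge C'\Phi(u).$$
This condition holds once $u$ exceeds a large multiple of $\delta+\varepsilon$. We apply the bound conditionally on the design, integrate it, and use Lemma 4.1. $\square$

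### A.2 The LSE is not minimax

**Proposition A.2.** *Let $d=2$ and $\mathcal S=\mathbb S_1$. There is a sequence of models satisfying (A), with $\alpha_0\in\mathcal S$, for which the LSE over $\mathcal S\times\mathcal M$ satisfies $\widehat{\mathbb M}(\hat\alpha)\gtrsim n^{-2/3}$ with probability tending to one.*

*Proof.* For independent standard Gaussian variables $\zeta,\zeta'$, choose $K$ such that
$$\mathbb E\big[(\zeta^2+(\zeta'_+)^2)\mathbf 1\{\zeta^2+\zeta'^2\le K\}\big]\ge1.4.$$
This is possible because the expectation tends to $3/2$. Put $k=\lfloor(n/(128K))^{1/3}\rfloor$ and $a=\sqrt{k/n}$.

Give mass $1/(4k)$ to each of the points $(j,j\pm\frac13)$, $1\le j\le k$, and mass $1/4$ to each of $(-1,0)$ and $(0,0)$. Take standard Gaussian noise, $\alpha_0=\mathbf e_1$, $\Psi_0(-1)=-a$, and $\Psi_0(j)=j/(2k)$ for $0\le j\le k$. Every other $\beta\in\mathcal S$ ties or reverses the two heavy points, so $\widehat{\mathbb M}(\beta)\ge a^2/8\gtrsim n^{-2/3}$.

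Define the gain of a fit as $\sum_i\xi_i^2$ minus its residual sum of squares. Fits with index $\mathbf e_1$ lie in a space of dimension at most $k+2$ that contains the true mean. Their gain is therefore at most $(1+o_P(1))k$.

With probability tending to one, each of the $2k$ light points is observed at least $n/(8k)$ times. For the $j$-th pair of light points, let $\zeta_j$ be the standardized pooled mean of the errors, and let $\zeta_j'$ be the standardized difference of the two error means, upper minus lower. Given the design, these are independent standard Gaussian variables. If $\zeta_j^2+\zeta_j'^2\le K$, both response means lie within $1/(4k)$ of $j/(2k)$. In that case, fit the pair by its two-point isotonic regression, which gains $\zeta_j^2+(\zeta'_j)_+^2$. Otherwise fit it by $j/(2k)$. Fit both heavy points by zero, which gains $-(1/4+o_P(1))k$.

This fit is nondecreasing in $\mathbf e_2^TX$, and its total gain is at least $(1.15-o_P(1))k$. Hence $\hat\alpha\ne\mathbf e_1$ with probability tending to one. $\square$

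## References

- BALABDAOUI, F., DUROT, C. and FRAGNEAU, C. (2021). On the population least-squares criterion in the monotone single index model. *Statistica Neerlandica* **75** 408–436.
- BALABDAOUI, F., DUROT, C. and JANKOWSKI, H. (2019a). Least squares estimation in the monotone single index model. *Bernoulli* **25** 3276–3310.
- BALABDAOUI, F., GROENEBOOM, P. and HENDRICKX, K. (2019b). Score estimation in the monotone single index model. *Scandinavian Journal of Statistics* **46** 517–544.
- BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50** 381–393.
- BIRMAN, M. Š. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik* **73** 331–355.
- BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* **9** 323–375.
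- CHAKRABARTY, D. and SESHADHRI, C. (2013). Optimal bounds for monotonicity and Lipschitz testing over hypercubes and hypergrids. *Proceedings of STOC 2013*.
- DAI, R., SONG, H., BARBER, R. F. and RASKUTTI, G. (2021). Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.
- FISCHER, E., LEHMAN, E., NEWMAN, I., RASKHODNIKOVA, S., RUBINFELD, R. and SAMORODNITSKY, A. (2002). Monotonicity testing over general poset domains. *Proceedings of STOC 2002*.
- HSU, D., KAKADE, S. M. and ZHANG, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* **17**, no. 52.
- INGSTER, Y. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- LIU, A. and MOITRA, A. (2020). Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *Proceedings of COLT 2020*.
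- MASSART, P. (2007). *Concentration Inequalities and Model Selection*. Springer.
- NELSON, E. (1973). The free Markoff field. *Journal of Functional Analysis* **12** 211–227.
- PILLIAT, E., CARPENTIER, A. and VERZELEN, N. (2023). Optimal permutation estimation in crowd-sourcing problems. *The Annals of Statistics* **51** 935–961.
- PLAN, Y., VERSHYNIN, R. and YUDOVINA, E. (2017). High-dimensional estimation with geometric constraints. *Information and Inference* **6** 1–40.
- TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
- VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
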